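# A Change-point Detection Framework without Neighbor Search that Matches Exact $k$-Nearest Neighbor Graphs in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based change-point tests can be accelerated by replacing the exact $k$-nearest neighbor ($k$-NN) graph with an approximate one, at an unknown cost in power. We show that in high dimensions the neighbor search can be dropped altogether. We propose a test based on a small forest of randomized $kd$-trees, with an analytic critical value that is valid in finite samples. For $n$ observations in dimension $d\ge n^{\epsilon}$, it runs in $O(dn\,\mathrm{polylog}\,n)$ time. Whenever the edge-count scan on the exact $k$-NN graph diverges on its natural scale, the new test is consistent with polylogarithmically more observations. The pre-change distribution can be any law with a Poincaré inequality and a white noise component. The post-change distribution is arbitrary, subject only to a $\chi^2$-divergence that is polynomial in $n$. With $n^{o(1)}$ in place of the logarithmic factors, the result extends to every super-polylogarithmic dimension. The proof shows that the entire neighbor list of a point reveals no more about the change, up to the same factors, than low-order moments of a few random projections.

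## I. Introduction

Long sequences of high-dimensional measurements are now routine, and a first question about such a sequence is whether its distribution stays the same. For independent observations $y_1,\dots,y_n\in\mathbb R^d$, one tests
$$H_0:\ y_t\sim F_0\ \text{ for all } t$$
against
$$H_1:\ y_t\sim F_0\ \text{ for } t\le\tau,\qquad y_t\sim F_1\ \text{ for } t>\tau,$$
where $\tau$ and $F_0\neq F_1$ are unknown.

Graph-based tests [1], [2] count the edges of a similarity graph on each side of a candidate change-point. Computing all distances takes $O(dn^2)$ time. Liu and Chen [3] therefore used an approximate $k$-NN graph obtained from a $kd$-tree. In their simulations it performed about as well as a graph built from all distances.

This raises a basic question: *can a near-linear-time test match the exact graph over a nonparametric class of alternatives?* Guarantees for approximate search do not answer it, because when distances concentrate, nearly every point is an approximate neighbor of every other [4]. Accurate search, on the other hand, is slow. At $d=500$, the run time in [3, Table II] grows from 0.8 to 76 seconds when $n$ grows tenfold.

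The power of nearest neighbor tests is understood mainly in parametric families. References [5], [6] found detection thresholds in fixed dimension. Reference [7] treated isotropic Gaussian location and scale changes with $d$ proportional to $\log n$. For kernel tests, [8] studied the trade-off between time and power under mean shifts, and [9] gave fast approximations with minimax guarantees. Random projections have been used to build trees [10], [11] and to detect mean changes [12].

Closest in spirit is the finding that kernel methods behave like low-degree polynomials in high dimensions [13]–[15]. Those arguments expand a fixed kernel. They do not cover the neighbor relation, which is discontinuous, has probability of order $1/n$, and depends on the whole sample.

In this paper we answer the question affirmatively, up to logarithmic factors, for a class of alternatives on which no smoothness or parametric form is imposed (Theorem 2). To our knowledge this is the first result of its kind. The test is described in Section II and calibrated in Section III. It never looks for a neighbor. The reason it succeeds is a structural theorem on high-dimensional Voronoi cells (Theorem 3), which also identifies changes that the exact graph cannot see.

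## II. Proposed Statistic

The statistic uses $J$ trees, each built on $L+1$ coordinates, with $JL\le n^{1/4}$.

1. Remove $\lceil n^{1/4}\rceil+JL$ observations, chosen uniformly at random. Let $c$ be the mean of the first $\lceil n^{1/4}\rceil$ of them. The others are *landmarks*, $L$ for each tree. Renumber the remaining $n'$ observations in time order.
2. A tree with landmarks $\ell_1,\dots,\ell_L$ uses the coordinates
$$u_0(x)=|x-c|,\qquad u_l(x)=\langle x,\ell_l-c\rangle,\quad l=1,\dots,L.$$
3. For each tree, draw $h_0,\dots,h_L$ independently and uniformly from $\{0,\dots,\lceil\log_2n\rceil\}$. Start with one cell containing the $n'$ observations. For $l=0,\dots,L$ in turn, perform $h_l$ rounds in which every cell is halved at its median of $u_l$. Singletons are not split, and ties are broken at random.

For a leaf $Q$, let $n_Q(t)$ be the number of its members with index at most $t$. The test statistic is
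$$T=\max_{Q}\ \max_{1\le t\le n'}\frac{\big|n_Q(t)-t|Q|/n'\big|}{\sqrt{|Q|}},$$
where $Q$ ranges over the leaves of all trees. The numerator is itself an edge count. It is proportional to the centered statistic $R_{\rm diff}(t)$ of [3] for the complete graph on $Q$.

**Remark 1.** The time complexity is $O(JLn(d+\log n))$. Each coordinate of each tree needs one pass over the data and one sort. For a given leaf, the maximum over $t$ is attained at, or just before, the index of one of its members.

## III. Analytic type I error control

**Theorem 1.** *Under $H_0$, for every $F_0$ and $d$, we have $\mathsf{pr}(T\ge b)\le 2Jn^2e^{-2b^2}$. Hence rejecting when*
$$T\ge b_\alpha=\sqrt{\tfrac12\log(2Jn^2/\alpha)}$$
*gives a test of level $\alpha$.*

Indeed, the forest does not use the time order. Given the forest, $n_Q(t)$ is therefore hypergeometric with $|Q|$ draws. Hoeffding's inequality for sampling without replacement [16], with a union bound over at most $Jn^2$ pairs $(Q,t)$, proves the claim. We call this the *forest test*.

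## IV. Power comparison

### A. Setting and notations

Fix $k\ge1$, $\eta>0$ and $\kappa\in(0,1/2)$. Everything else may depend on $n$. Both $\tau$ and the scanned values of $t$ lie in $[\kappa n,(1-\kappa)n]$. We assume that there are a probability measure $\Gamma$ and a number $K\ge1$ with the following properties, where $\Lambda=K\log n$ and $d_*=\min(d,n)$.

- **(C1)** $\Gamma$ is the law of $X+\sigma Z$, where $\sigma>0$ and $Z\sim N(0,\mathbb I_d)$ is independent of $X$. It satisfies the Poincaré inequality $\mathsf{var}_\Gamma f\le K\sigma^2\int|\nabla f|^2d\Gamma$.
- **(C2)** $F_0\ge\Gamma/K$, and $\int(dF/d\Gamma)^2d\Gamma\le n^\eta$ for $F=F_0,F_1$.
- **(C3)** $\log\Lambda=o(\log d_*)$.

The main case is $\Gamma=F_0$. Condition (C1) holds for every nondegenerate Gaussian law, with $K$ its condition number. It also holds when $X$ is log-concave with covariance $O(\sigma^2)\mathbb I_d$, with $K=O(\log d)$ [17].

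Condition (C2) allows $F_1$ to be $\Gamma$ conditioned on *any* event of probability at least $n^{-\eta}$. For $\Gamma=N(0,\Sigma)$, it allows mean shifts with $\mu^T\Sigma^{-1}\mu=O(\log n)$, and covariances $b\Sigma$ with $d(b-1)^2=O(\log n)$. In the five settings of Scenario 3 in [3], the integral in (C2) is below 1.5.

We take
$$L=\lceil 8(\eta+9)\log n/\log d_*\rceil .$$
By (C3), $\Lambda^{CL}=n^{o(1)}$ for each constant $C$. If $d\ge n^\epsilon$ and $K$ is polylogarithmic in $n$, then $L$ is bounded and $\Lambda^{CL}$ is polylogarithmic. The test needs upper bounds on $\eta$ and $K$, but no other knowledge of $\Gamma$. Since all statistics are invariant under translation and scaling, we assume from now on that $\Gamma$ has mean zero and $\sigma=1$.

Let $G$ be the exact directed Euclidean $k$-NN graph, with in-degrees $D_i$. Let $R_1(t)$ count the edges with both ends at most $t$, and $R_2(t)$ those with both ends greater than $t$. Put
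$$R_w(t)=\frac{n-t-1}{n-2}R_1(t)+\frac{t-1}{n-2}R_2(t),\qquad R_{\rm diff}(t)=R_1(t)-R_2(t).$$
Write $\tilde R_w,\tilde R_{\rm diff}$ for these counts minus their permutation means. Dividing by the permutation standard deviations gives $Z_w,Z_{\rm diff}$. The scan of [2], [3] maximizes $M(t)=\max(Z_w(t),|Z_{\rm diff}(t)|)$. We also use a version with deterministic scales:
$$M^\circ=\max_t\max\left(\frac{|\tilde R_w(t)|}{\sqrt n},\frac{|\tilde R_{\rm diff}(t)|}{\sqrt V}\right),\qquad V=\mathsf E\sum_iD_i^2 .$$

### B. Comparison with the exact graph

**Theorem 2.** *Assume (C1)–(C3). There is a constant $C_0=C_0(\eta,\kappa,k)$ such that the following hold for $\Lambda^{C_0L}\le J\le n^{1/4}/L$.*

*(a) With probability tending to one,*
$$M^\circ\le\Lambda^{C_0L}(1+T).$$

*(b) Suppose that $M^\circ\to\infty$ in probability. Apply the forest test, at any fixed level, to $N=\lceil n\Lambda^{C_0L}\rceil$ observations with the same $F_0,F_1$ and a change fraction in $[\kappa,1-\kappa]$. Then its power tends to one.*

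*(c) If $\mathsf{pr}(\max_iD_i\le n/2)\to1$, then (a) and (b) hold with $\max_tZ_w(t)$ in place of $M^\circ$. If also $V/\sum_i(D_i-k)^2=O_P(1)$, they hold with $\max_tM(t)$ in place of $M^\circ$.*

With the smallest permitted $J$, the forest test takes $dn^{1+o(1)}$ time in both (a) and (b). The time is $O(dn\,\mathrm{polylog}\,n)$ when $d\ge n^\epsilon$ and $K$ is polylogarithmic.

**Remark 2.** The conditions in (c) only keep the permutation variances from degenerating, and they allow hubs of polynomial size. The second holds if $\mathsf E\max_iD_i^2=o(V)$ and $\liminf V/(nk^2)>1$. These are versions in expectation of the conditions used for the normal limit of $Z_{\rm diff}$ in [3], [18].

The proof is in Supplement A. It bounds $M^\circ$ from above and $T$ from below by one population quantity, built from moments of landmark projections.

### C. Types of changes the exact graph can detect

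Let $\nu=F_0-F_1$, and let $\mathcal N(x)$ be the ordered list of indices of the $k$ observations nearest to $x$. Define
$$\Theta=\sum_{I}\big|\nu\{x:\mathcal N(x)=I\}\big| .$$
Given the sample, $\Theta/2$ is the total variation distance between the neighbor lists of a new point from $F_0$ and a new point from $F_1$. With $Y_1,\dots,Y_L$ independent from $\Gamma$, and $\gamma$ a multi-index, let
$$\Delta_0^2=\max_{\gamma_1+\dots+\gamma_L\le L}\mathsf E\left(\int\prod_{l=1}^L\Big\langle x,\frac{Y_l}{\sqrt d}\Big\rangle^{\gamma_l}d\nu(x)\right)^2 .$$

**Theorem 3.** *Assume (C1)–(C3). There is $C=C(\eta,\kappa,k)$ such that, for large $n$,*
$$\mathsf{pr}\big(\Theta>\Lambda^{CL}\Delta_0+n^{-2}\big)\le n^{-2}.$$
*Moreover, $\max_t|\tilde R_w(t)|/\sqrt n=O_P(1+\Lambda^{CL}\sqrt n\,\Delta_0)$.*

The first bound limits every rule that uses the neighbor list, including every weighted-vote $k$-NN classifier with rank weights. For example, let $F_0=N(0,\mathbb I_d)$, and let $F_1$ be $F_0$ conditioned on $x_1\cdots x_{L+1}>0$. These laws are at total variation distance $1/2$. Their moments agree up to order $L$, so $\Delta_0=0$ and the weighted scan stays bounded.

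The idea of the proof is as follows. A function of $\mathcal N(x)$ is discontinuous, but after Gaussian integration its derivatives are small combinations of tensor products of sample points. Two independent samples are nearly orthogonal. Averaging over the sample therefore makes the $L$th derivative extremely small, and the Poincaré inequality turns the average into a polynomial.

The derivative bound (Lemma 2) is related to the bounds up to third order for polytopes in [19]. Softmax smoothing is familiar from [20]. Appell polynomials are a standard companion of the Poincaré inequality; see, e.g., [21].

## V. Conclusion

For the high-dimensional distributions considered here, exact neighbor search buys the edge-count scan at most a subpolynomial factor in sample size over a near-linear-time test. In polynomial dimension, with a polylogarithmic Poincaré constant, the factor is polylogarithmic.

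The result has limits. The exponents are large and have not been optimized, so it is an asymptotic statement and not a tuning recommendation. It does not cover polylogarithmic dimension, data made of well-separated clusters, or changes with superpolynomial $\chi^2$-divergence. The transfer from $M^\circ$ to the permutation-standardized scan needs the conditions in Theorem 2(c).

## Supplement A: Proofs

### A.1 Preliminaries

Throughout, $n$ is large and $C$ depends only on $(\eta,\kappa,k)$. We use the following conventions.

- $\Xi$ is a factor of the form $\Lambda^{CL}$. Both $C$ and $\Xi$ may change from line to line.
- $\varepsilon_n$ is a quantity bounded by $\exp(-C^{-1}\log^2n)$, uniformly in the parameters. Since $L=o(\log n)$, the product $n^{CL}\varepsilon_n$ is again of this form.
- An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\varepsilon_n$.
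- For vectors and tensors, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ is the sum of absolute entries. The norm $\|\cdot\|$ is that of $L^2(\Gamma)$ or $L^2(\Gamma^{\otimes L})$.

Put $\bar F=(F_0+F_1)/2$ and $\rho=d_*^{-1/6}$. By (C3), $\Lambda^C\le d_*^{1/42}$. The choice of $L$ and the Cauchy–Schwarz inequality give
$$\Xi\rho^L\le n^{-\eta-10},\qquad \int|f|\,d\bar F\le n^{\eta/2}\|f\|. \tag{1}$$
In the same way, an event involving at most $L$ independent points that holds w.o.p. under $\Gamma$ also holds w.o.p. for *observations*, meaning points drawn from $F_0$, $F_1$ or a mixture of the two.

We use the following standard fact [22], [23]. The product $\Gamma^{\otimes L}$ has Poincaré constant $K$, and under any measure with this constant,
$$\|f-\mathsf Ef\|_{L^q}\le Cq\sqrt K\,\big\||\nabla f|\big\|_{L^q},\qquad q\ge2. \tag{2}$$
Taking $q=\log^2n$ shows that a 1-Lipschitz function is within $\Lambda^C$ of its $\Gamma$-mean w.o.p.

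Call $c\in\mathbb R^d$ *admissible* if $|c|^2\le d\,d_*^{-1/5}$. Fix such a $c$ and put $a(y)=(y-c)/\sqrt d$. Call a list of vectors $(a_i)$ *regular* if
$$1/2\le|a_i|^2\le\Lambda,\qquad|\langle a_i,a_j\rangle|\le\rho\quad(i\ne j).$$

Define the symmetric Appell tensors $A_j(x)$ by the formal series
$$\frac{e^{\langle\theta,x\rangle}}{\int e^{\langle\theta,y\rangle}d\Gamma(y)}=\sum_{j\ge0}\frac{\langle\theta^{\otimes j},A_j(x)\rangle}{j!},$$
and set
$$\Pi v=\sum_{j<L}\frac1{j!}\Big\langle\int\nabla^jv\,d\Gamma,\ A_j\Big\rangle .$$

**Lemma 1.**

*(a) For at most $2n$ independent observations, the list $(a(y_i))$ is regular w.o.p.*

*(b) Let $p$ be a polynomial of degree $j\le L$ on $(\mathbb R^d)^L$. Under $\Gamma^{\otimes L}$, $\|p\|_{L^q}\le(Cq\sqrt{KL})^j\|p\|$ for $q\ge2$. Hence $|p|\le\Lambda^{Cj}\|p\|$ w.o.p. at independent observations.*

*(c) If $v$ is smooth with bounded derivatives, then $\|v-\Pi v\|^2\le K^L\int|\nabla^Lv|^2d\Gamma$. Also, $\|\langle S,A_j\rangle\|\le j!K^{j/2}|S|$ for every tensor $S$ of order $j$.*

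*(d) If $j\le L$ and $|a_l|^2\le\Lambda$, then $\langle a_1\otimes\dots\otimes a_j,A_j(x)\rangle$ is a polynomial of degree at most $j$ in the numbers $\langle x,a_l\rangle$. Its coefficients have absolute sum at most $\Xi$.*

*Proof.* (a) The upper bound on $|a(y)|$ follows from $\int|y|^2d\Gamma\le Kd$ and concentration. The lower bound follows by conditioning on $X$, since a noncentral $\chi^2_d$ variable dominates a central one. Concentration of linear functions gives, w.o.p.,
$$|\langle a(y),a(y')\rangle|\le\Lambda^Cd^{-1/2}+|c|^2/d\le\rho .$$

(b) Condition on the $X$ components and expand $p$ in Hermite polynomials of the Gaussian components. This gives $\big\||\nabla^ip|\big\|\le L^{i/2}\|p\|$. Applying (2) to $|\nabla^ip|$,
$$\big\||\nabla^ip|\big\|_{L^q}\le L^{i/2}\|p\|+Cq\sqrt K\,\big\||\nabla^{i+1}p|\big\|_{L^q}.$$
Iterate over $i=0,\dots,j$. For the last claim, take $q=\log^2n$.

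(c) Differentiating the generating series shows that, for symmetric $S$, the integral $\int\nabla^i\langle S,A_j\rangle\,d\Gamma$ equals $j!S$ if $i=j$ and vanishes otherwise. Thus all derivatives of $v-\Pi v$ of order below $L$ have mean zero. Both bounds follow by iterating the Poincaré inequality.

(d) Each coefficient is a sum, over the partitions $\pi$ of a subset of $\{1,\dots,j\}$, of the terms
$$(-1)^{|\pi|}|\pi|!\prod_{B\in\pi}\int\prod_{l\in B}\langle y,a_l\rangle\,d\Gamma(y).$$
By (2), each integral is at most $\Lambda^{C|B|}$ in absolute value. The combinatorial factors are at most $L^{CL}\le\Xi$. ∎

Let $r(x)=|x-c|^2/(2\sqrt d)$ and $B_r=\{x:r(x)\le r\}$, allowing $r=\infty$. For multi-indices $\gamma$ of total degree at most $L$, define
$$p_{\gamma,r}(y_1,\dots,y_L)=\int_{B_r}\prod_l\langle x,a(y_l)\rangle^{\gamma_l}\,d\nu(x).$$
Put $\Delta_0(c)=\max_\gamma\|p_{\gamma,\infty}\|$, so that $\Delta_0=\Delta_0(0)$. For $n\le N\le n^2$, put
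$$\Delta_N(c)=\frac1{\sqrt N}+\max_\gamma\ \sup_{r:\ \bar F(B_r)\ge1/N}\frac{\|p_{\gamma,r}\|}{\sqrt{\bar F(B_r)}},\qquad \Delta_N=\inf_{c\ \rm admissible}\Delta_N(c).$$
Note that $\Delta_0(c)\le\Delta_N(c)$. For each $\gamma$ and $r$, at independent observations, w.o.p.,
$$|p_{\gamma,r}|\le\Xi\,\Delta_N(c)\sqrt{\bar F(B_r)}+\varepsilon_n. \tag{3}$$
If $\bar F(B_r)\ge1/N$, this is Lemma 1(b). Otherwise, the monomial is at most $\Xi$ w.o.p., so $|p_{\gamma,r}|\le\Xi\bar F(B_r)+\varepsilon_n$, which implies (3).

### A.2 Smoothing the neighbor list

Call a function *local* if it is a finite sum $H(u)=\sum_I\chi_I(u)\psi_I(u)$ with the following properties.

- Each $I$ is a list of at most $\Lambda^C$ distinct coordinates.
- $\psi_I$ depends only on the coordinates in $I$, is smooth with bounded derivatives, and satisfies $|\psi_I|\le1$.
- The $\chi_I$ are smooth and nonnegative, they sum to one, and $|\nabla^j\chi_I|_1\le\Lambda^{Cj}\chi_I$ for $j\le2L+2$.

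No quantitative bound is placed on the derivatives of $\psi_I$. A product of two local functions of disjoint sets of coordinates is local.

**Lemma 2.** *Let $W$ be a matrix whose rows $a_i$ form a regular list of length at most $2n$. If $H$ is local, then $\Psi(b)=\mathsf EH(b+WZ)$ satisfies $|\nabla^j\Psi(b)|_1\le\Xi$ for all $b$ and all $j\le2L+2$.*

*Proof.* Fix $I$. Since $|I|\rho\le1/4$, we have $W_IW_I^T\succeq\mathbb I/4$. For a perturbation $\xi$ of $b$, let $w=W_I^T(W_IW_I^T)^{-1}\xi_I$, so that $(Ww)_I=\xi_I$. Shifting the Gaussian variable by $w$ gives
$$\mathsf E(\chi_I\psi_I)(b+\xi+WZ)=\mathsf E\Big[\chi_I(b+WZ+\xi-Ww)\,\psi_I(b+WZ)\,e^{\langle w,Z\rangle-|w|^2/2}\Big].$$
On the right, $\xi$ no longer enters $\psi_I$.

Let $\zeta=\max_i|\langle a_i,Z\rangle|$. The matrix of the map $\xi\mapsto\xi-Ww$ has absolute row sums at most $\Lambda^C$. As polynomials in $\xi$, the forms $\langle w,Z\rangle$ and $|w|^2$ have absolute coefficient sums at most $\Lambda^C\zeta$ and $\Lambda^C$. By Leibniz's rule, the $j$th derivative at $\xi=0$ has $|\cdot|_1$-norm at most
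$$\Xi\,\mathsf E\big[\chi_I(b+WZ)(1+\zeta)^j\big].$$
Sum over $I$ and use $\mathsf E(1+\zeta)^j\le\Xi$. ∎

Let $f(x)=H(b+Wx)$. Conditioning on $X$ in (C1), Lemma 2 gives, for $j\le L$,
$$\int\nabla^jf\,d\Gamma=\sum_{i_1,\dots,i_j}\lambda_{i_1\dots i_j}\,a_{i_1}\otimes\dots\otimes a_{i_j},\qquad|\lambda|_1\le\Xi. \tag{4}$$
Let $f'(x)=H'(b'+W'x)$ be a second such function, and suppose the rows of $W$ and $W'$ together form a regular list. Then
$$\Big|\int\langle\nabla^Lf,\nabla^Lf'\rangle\,d\Gamma\Big|\le\Xi\rho^L. \tag{5}$$
Indeed, the integrand is
$$\sum_{i,i'}\partial_{i_1\dots i_L}H\ \partial_{i'_1\dots i'_L}H'\ \prod_l\langle a_{i_l},a'_{i'_l}\rangle .$$
Each product of inner products is at most $\rho^L$ in absolute value. Lemma 2 for the local function $H(u)H'(u')$ bounds the absolute sum of the integrated coefficients.

Write ${\rm top}(u)$ for the ordered list of indices of the $k$ largest coordinates of $u$. Put $\beta_*=n^{\eta+13}$.

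**Lemma 3.** *Let $\psi$ map ordered $k$-lists to $[-1,1]$. There is a local function $H$ on $\mathbb R^n$, with $|\nabla^LH|_1\le n^{CL}$, such that for every regular $W$ and every $b$,*
$$\mathsf E\big\{H(b+WZ)-\psi({\rm top}(b+WZ))\big\}^2\le Cn^{-\eta-10}.$$

*Proof.* Let $u=b+WZ$, with order statistics $u_{(1)}\ge u_{(2)}\ge\cdots$. Put $m=\lceil\log^2n\rceil$ and $\theta=\Lambda^{-2}$.

*Step 1: few coordinates are close to the $k$th largest.* Let
$$E=\{u_{(k)}-u_{(k+100m)}\le\theta/4,\ \ \zeta\le\Lambda^2\}.$$
For $Z\in E$, choose any set $R$ of $m$ indices with ranks in $\{k+1,\dots,k+100m\}$. Shift $Z$ by $w_R=\theta\sum_{i\in R}a_i$.

Coordinates in $R$ rise by at least $0.4\theta$, and all others move by at most $0.1\theta$. After the shift, $R$ therefore lies among the largest $m+k$ coordinates. Also $|\langle Z,w_R\rangle|\le m$ and $|w_R|^2\le m$, so the Gaussian density at $Z+w_R$ is at least $e^{-2m}$ times that at $Z$. Summing over $R$,
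$$\binom{100m}{m}e^{-2m}\,\mathsf{pr}(E)\le\sum_{|R|=m}\mathsf{pr}(R\text{ is among the largest }m+k)=\binom{m+k}{m}\le4^m .$$
Thus $\mathsf{pr}(E)\le(4e^2/100)^m\le e^{-m}$. Since $\zeta\le\Lambda^2$ w.o.p., we get $u_{(k)}-u_{(k+100m)}>\theta/4$ w.o.p.

*Step 2: construction.* Draw $k+100m$ indices successively without replacement, with weights $e^{\beta u_i}$, where $\beta=4\Lambda^4$. Let $\chi_I(u)$ be the probability of drawing the list $I$.

The function $\log\chi_I$ is linear minus a sum of $k+100m$ log-sum-exp functions. The $j$th derivative of each of these is $\beta^j$ times a cumulant tensor of a random coordinate vector. Its $|\cdot|_1$-norm is therefore at most $(j^2\beta)^j$. It follows that $|\nabla^j\chi_I|_1\le\Lambda^{Cj}\chi_I$.

From $I$, draw an ordered $k$-list in the same way with weights $e^{\beta_*u_i}$, and let $\psi_I(u)$ be the expected value of $\psi$ on it. Then $H=\sum_I\chi_I\psi_I$ is local and $|\nabla^LH|_1\le n^{CL}$.

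*Step 3: accuracy.* In such a weighted ordering, $j$ precedes $i$ with probability at most $e^{-\beta(u_i-u_j)}$. By Step 1, $I$ contains the $k$ largest coordinates w.o.p. The second draw then returns ${\rm top}(u)$ w.o.p., unless two coordinates differ by less than $n/\beta_*$. Since $|a_i-a_j|^2\ge1/2$, this has probability at most $Cn^3/\beta_*=Cn^{-\eta-10}$. ∎

### A.3 Proof of the first claim of Theorem 3

We prove it with $\Delta_0(c)$ in place of $\Delta_0$, for any admissible $c$.

Let $S$ be the sample, and let $W$ have rows $a_i=a(y_i)$. Then $\mathcal N(x)={\rm top}(b+Wx)$, where $b_i=-\langle c,a_i\rangle-\sqrt d\,|a_i|^2/2$.

Call $S$ *good* if $W$ is regular and $|p_{\gamma,\infty}|\le\Xi\Delta_0(c)$ for every $\gamma$ and every $L$-tuple of distinct observations. By Lemma 1(a), (b), $S$ is good w.o.p.

Let $\psi_S(I)$ be the sign of $\nu\{\mathcal N=I\}$. Let $H_S$ be the function given by Lemma 3, and put $f_S(x)=H_S(b+Wx)$. For good $S$,
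$$\int f_S\,d\nu\ge\Theta-Cn^{-5},\qquad\Big|\int\Pi f_S\,d\nu\Big|\le\Xi_1\Delta_0(c), \tag{6}$$
where $\Xi_1=\Lambda^{CL}$ is fixed from now on. The first bound follows from Lemma 3 and (1). The second follows from (4) and Lemma 1(d).

Define
$$\mathcal E=\{S\text{ is good},\ \Theta>\Xi_1\Delta_0(c)+n^{-2}\},\qquad v(x)=\mathsf E[\mathbb 1_{\mathcal E}f_S(x)].$$
With an independent copy $S'$ of $S$,
$$\int|\nabla^Lv|^2d\Gamma=\mathsf E\Big[\mathbb 1_{\mathcal E}\mathbb 1_{\mathcal E'}\int\langle\nabla^Lf_S,\nabla^Lf_{S'}\rangle\,d\Gamma\Big]\le\Xi\rho^L+n^{CL}\varepsilon_n .$$
Here we used (5) when the two samples are jointly regular, and the crude derivative bound of Lemma 3 otherwise.

Lemma 1(c) and (1) now give $|\int(v-\Pi v)\,d\nu|\le Cn^{-5}$. On the other hand, $\Pi$ is linear, so (6) gives
$$\int(v-\Pi v)\,d\nu\ge n^{-2}\,\mathsf{pr}(\mathcal E)-Cn^{-5}.$$
Hence $\mathsf{pr}(\mathcal E)\le Cn^{-3}$, which proves the claim. ∎

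### A.4 Averages of balls

The next lemma will control expected in-degrees. The factor $\|\varphi\|_{L^2(\bar F)}$ is what allows for hubs.

**Lemma 4.** *Let $Y$ be an observation, and let $R\ge0$ be a random radius that may depend on $Y$. Put $\varphi(x)=\mathsf{pr}(|x-Y|\le R)$. Then*
$$\Big|\int\varphi\,d\nu\Big|\le\Xi\,\Delta_N(c)\big(\|\varphi\|_{L^2(\bar F)}+n^{-2}\big)+Cn^{-5}.$$

*Proof.* *Step 1: freezing the norm.* With $a=a(Y)$, the event $|x-Y|\le R$ reads $\langle x,a\rangle-r(x)+b\ge0$ for some $b=b(Y,R)$. Let $\mathsf E^\circ$ denote expectation over $(Y,R)$ restricted to $1/2\le|a|^2\le\Lambda$. With $\Phi$ the standard normal distribution function, define
$$v_r(x)=\mathsf E^\circ\Phi\big(\beta_*(\langle x,a\rangle-r+b)\big),\qquad P_r=\Pi v_r .$$
For fixed $Y$ and $x\sim\Gamma$, the variable $|x-Y|^2/(2\sqrt d)$ has density at most $C$, because a noncentral $\chi^2_d$ variable has an independent $\chi^2_{d-1}$ summand. Therefore
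$$\int\{\varphi(x)-v_{r(x)}(x)\}^2d\Gamma(x)\le C/\beta_* . \tag{7}$$

By concentration of $|x-c|$, there is an interval $[r_0,r_1]$, of length between $1$ and $\Lambda^C$, that contains $r(x)$ w.o.p. The two-copy argument of A.3, applied to $H(u)=\Phi(\beta_*u)$, gives
$$\int|\nabla^L\partial_r^iv_r|^2d\Gamma\le\Xi\rho^L+\varepsilon_n,\qquad i=0,1.$$
For $i=1$ this uses Lemma 2 at order $2L+2$. The operator $\Pi$ commutes with $\partial_r$, and $\sup g^2\le C\int(g^2+g'^2)$ on $[r_0,r_1]$. Lemma 1(c) thus yields
$$\Big\|\sup_{r_0\le r\le r_1}|v_r-P_r|\Big\|^2\le Cn^{-\eta-10}. \tag{8}$$

By (1), (7) and (8), we may replace $\varphi(x)$ by $\mathbb 1_{B_{r_1}}(x)P_{\max(r(x),r_0)}(x)$. Writing the latter as an integral in $r$,
$$\int\varphi\,d\nu=\int_{B_{r_1}}P_{r_1}\,d\nu-\int_{r_0}^{r_1}\!\!\int_{B_r}\partial_rP_r\,d\nu\,dr+O(n^{-5}). \tag{9}$$

*Step 2: the coefficients.* We have $\int\nabla^jv_r\,d\Gamma=\mathsf E^\circ[g_j(r)a^{\otimes j}]$, where $g_j=(-\partial_r)^jg_0$ and
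$$g_0(r)=\mathsf E_X\,\Phi\left(\frac{\langle X,a\rangle-r+b}{(|a|^2+\beta_*^{-2})^{1/2}}\right).$$
For $1\le j\le L$,
$$|\Phi^{(j)}(z)|\le(|z|+\sqrt j)^{j-1}\Phi'(z),\qquad\Phi'(z)\le C(1+|z|)\Phi(z).$$
Treating $|z|\le\log n$ and $|z|>\log n$ separately gives
$$|g_j(r)|\le\Lambda^{Cj}g_0(r)+\varepsilon_n. \tag{10}$$
Put $w(r)=\mathsf E^\circ g_0(r)\le1$. By Lemma 1(d), (3) and (10),
$$\Big|\int_{B_r}\partial_r^iP_r\,d\nu\Big|\le\Xi\,\Delta_N(c)\,w(r)\sqrt{\bar F(B_r)}+\varepsilon_n,\qquad i=0,1. \tag{11}$$

*Step 3: comparing $w$ with $\varphi$.* Fix $r\in[r_0,r_1]$. Two independent copies of $(Y,R)$ and (10) show that
$$\big|\mathsf E^\circ[g_j(r)a^{\otimes j}]\big|^2\le(\Lambda^C\rho)^jw(r)^2+\varepsilon_n .$$
By Lemma 1(b), (c), the term of order $j\ge1$ in $P_r(x)$ is at most $(\Lambda^C\rho)^{j/2}w(r)+\varepsilon_n$ in absolute value w.o.p. The term of order zero is $w(r)$. Hence $P_r(x)\ge w(r)/2-\varepsilon_n$ w.o.p.

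On $B_r$ we have $v_{r(x)}(x)\ge v_r(x)$. So (1), (7) and (8) imply
$$\|\varphi\|_{L^2(\bar F)}\sqrt{\bar F(B_r)}\ge\int_{B_r}\varphi\,d\bar F\ge\tfrac12w(r)\bar F(B_r)-Cn^{-5}.$$
Considering $\bar F(B_r)\ge n^{-4}$ and $\bar F(B_r)<n^{-4}$ separately, we obtain
$$w(r)\sqrt{\bar F(B_r)}\le2\|\varphi\|_{L^2(\bar F)}+n^{-2}.$$
Inserting this in (11) and (9) completes the proof. ∎

### A.5 Upper bound for the exact scan

We prove the second claim of Theorem 3 and, for $n\le N\le n^2$, the bound
$$M^\circ=O_P\big(1+\Xi\sqrt n\,\Delta_N\big). \tag{12}$$

Identify $G$ with its adjacency matrix, and let $D$ be the vector of in-degrees. Put $s_i(t)=\mathbb 1_{\{i\le t\}}-t/n$ and $s=s(\tau)$. With $\omega=(t-1)/(n-2)$,
$$R_w(t)=\sum_{(i,j)\in G}(\mathbb 1_{\{i\le t\}}-\omega)(\mathbb 1_{\{j\le t\}}-\omega)+nk\,\omega(1-\omega).$$
Here $\omega=t/n+O(1/n)$, and each summand has permutation mean $O(1/n)$. This gives the first of the two identities
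$$\tilde R_w(t)=s(t)^TGs(t)+O(1),\qquad\tilde R_{\rm diff}(t)=\langle s(t),D\rangle. \tag{13}$$
The second holds because every out-degree equals $k$.

*Step 1: reduction to $t=\tau$.* By symmetry, consider $t\le\tau$. We may generate the order of the first segment from independent uniform marks $U_i$, independent of the data. Let $\mathbf 1$ be the indicator vector of this segment. On it, put $e_i(u)=\mathbb 1_{\{U_i\le u\}}-u$, and put $e_i(u)=0$ elsewhere. If $u$ is the $t$th smallest mark, then
$$s(t)=(t/\tau)s+e(u)+\lambda(u)\mathbf 1,\qquad\lambda(u)=-\langle e(u),\mathbf 1\rangle/\tau .$$

The processes $e_i(u)/(1-u)$ are independent martingales, and the processes $e_i(u)/u$ are independent reversed martingales. Apply Doob's inequality on $[0,1/2]$ and on $[1/2,1]$. Conditionally on the data, for any vector $x$,
$$\mathsf E\sup_u\langle e(u),x\rangle^2\le C|x|^2,\qquad\mathsf E\sup_u\{e(u)^TGe(u)\}^2\le Cn .$$
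In particular, $\sup|\lambda|=O_P(n^{-1/2})$. Also $|Gs|\le k\sqrt n$ and $|(G+G^T)\mathbf 1|\le2nk$. Expanding (13) therefore gives
$$\begin{aligned}\max_t|\tilde R_w(t)|&\le|s^TGs|+O_P\big(|G^Ts|+\sqrt n\big),\\ \max_t|\tilde R_{\rm diff}(t)|&\le|\langle s,D\rangle|+O_P(\sqrt V).\end{aligned} \tag{14}$$

*Step 2: the weighted count.* Fix $g\in[-1,1]^n$ and put $\psi(x)=\sum_{j\in\mathcal N(x)}g_j$. Let $F_{(i)}$ be the law of $y_i$. For $i\ne i'$,
$$\mathsf E[(Gg)_i(Gg)_{i'}]=\mathsf E\Big[\int\psi\,dF_{(i)}\int\psi\,dF_{(i')}\Big]+O(1/n).$$
To see this, note that the two expectations coincide if $i$ and $i'$ are excluded as candidate neighbors on both sides. By exchangeability within segments, this exclusion changes a given neighbor list with probability $O(1/n)$.

Since $\sum_is_iF_{(i)}=\tau(n-\tau)\nu/n$ and $|\int\psi\,d\nu|\le k\Theta$, A.3 yields
$$\mathsf E(s^TGg)^2\le Cn^2\,\mathsf E\Theta^2+Cn\le\Xi n^2\Delta_0(c)^2+Cn .$$
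Taking $g=s$ bounds $\mathsf E(s^TGs)^2$. Averaging over independent random signs $g_j$ gives the same bound for $\mathsf E|G^Ts|^2$. By (14),
$$\max_t|\tilde R_w(t)|/\sqrt n=O_P\big(1+\Xi\sqrt n\,\Delta_0(c)\big). \tag{15}$$
The choice $c=0$ completes the proof of Theorem 3.

*Step 3: the difference count.* Deleting observation $j$ changes $\langle s,D\rangle=\sum_{(i,l)\in G}s_l$ by at most $D_j+k$. The deletion form of the Efron–Stein inequality [24, Theorem 3.1] gives
$$\mathsf{var}\langle s,D\rangle\le\mathsf E\sum_j(D_j+k)^2\le4V.$$

The mean of $\langle s,D\rangle$ is $\tau(n-\tau)(\mathsf ED_1-\mathsf ED_n)/n$. To bound it, choose $Y$ uniformly from $y_2,\dots,y_{n-1}$. Let $R$ be the distance from $Y$ to its $k$th neighbor among these points, and define $\varphi$ as in Lemma 4.

Let $D_1'$ be the in-degree of $y_1$ after $y_n$ is deleted. Then $\mathsf E[D_1'\mid y_1]=(n-2)\varphi(y_1)$. The counts $D_1'$ and $D_1$ can differ only through the edge $(n,1)$, or through points that have both $y_1$ and $y_n$ among their $k+1$ nearest neighbors. Exchangeability within segments gives $\mathsf E|D_1'-D_1|=O(1/n)$. Moreover, $D_1'\le D_1+D_n$, so $\mathsf ED_1'^2\le CV/n$.

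The same statements hold with $1$ and $n$ interchanged. Thus
$$\mathsf ED_1-\mathsf ED_n=(n-2)\int\varphi\,d\nu+O(1/n),\qquad n^3\|\varphi\|^2_{L^2(\bar F)}\le CV.$$
Lemma 4 now gives $|\mathsf E\langle s,D\rangle|\le\Xi\Delta_N(c)\sqrt{nV}+O(1)$. Combining this with (14) and (15), for an admissible $c$ with $\Delta_N(c)\le2\Delta_N$, proves (12). ∎

### A.6 Lower bound for the forest

Run the forest test on $N\in[n,n^2]$ observations. We show that, if $J\ge\Lambda^{CL}$ with $C$ large enough, then with probability tending to one,
$$\sqrt N\,\Delta_N\le\Xi(1+T). \tag{16}$$

*Step 1: the center.* By (1) and (2), $F_0$ and $F_1$ have means of norm at most $\Lambda^C$ and second moments at most $\Lambda^Cd$. The center therefore satisfies $\mathsf E|c|^2\le\Lambda^C(1+dn^{-1/4})$, and it is admissible with probability tending to one.

Condition on the indices and values of the observations that form $c$. Choose $\gamma$ and $r$ such that $\pi:=\bar F(B_r)\ge1/N$ and $p=p_{\gamma,r}$ satisfies
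$$\|p\|\ge\tfrac12\big(\Delta_N(c)-N^{-1/2}\big)\sqrt\pi .$$

*Step 2: the landmarks.* Call a tree *useful* if the list $(a(\ell_l))$ is regular and $|p(\ell_1,\dots,\ell_L)|\ge\|p\|/2$. By Lemma 1(b) with $q=4$ and the Paley–Zygmund inequality, this has $\Gamma^{\otimes L}$-probability at least $1/\Xi$.

Given all earlier draws, the landmarks of a tree all come from the first segment with probability at least $(\kappa/2)^L$. Since $F_0\ge\Gamma/K$, each tree is useful with conditional probability at least $1/\Xi$. So at least $J/\Xi$ trees are useful, with probability tending to one.

*Step 3: an unbalanced orthant.* Condition on all removed observations and their indices. Suppose $\tau'$ of the remaining $N'$ observations precede the change, and put $s_i'=\mathbb 1_{\{i\le\tau'\}}-\tau'/N'$.

By concentration, all projections $\langle y_i,a(\ell_l)\rangle$ of useful trees lie in $[-z_0,z_0]$ w.o.p., where $z_0=\Lambda^C$. Truncate at this level and apply Bernstein's inequality, using $N\pi\ge1$. Then w.o.p. $B_r$ contains at most $\Lambda^CN\pi$ observations, and every useful tree satisfies
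$$\Big|\sum_{y_i\in B_r}s_i'\prod_l\langle y_i,a(\ell_l)\rangle^{\gamma_l}\Big|\ge\frac{N\|p\|}{C}-\Xi\sqrt{N\pi}. \tag{17}$$

For $|u|\le z_0$ and $j\ge1$,
$$u^j=z_0^j-\int_{-z_0}^{z_0}jz^{j-1}\mathbb 1_{\{u\le z\}}\,dz .$$
So the monomial in (17) is a signed mixture, of total mass at most $\Xi$, of indicators of lower orthants. Hence there is a set
$$O=B_r\cap\{u_1\le z_1,\dots,u_L\le z_L\}$$
for which $|\sum_{y_i\in O}s_i'|$ is at least $1/\Xi$ times the left side of (17).

*Step 4: an unbalanced leaf.* An initial segment of a sorted cell is a disjoint union of at most $\lceil\log_2N\rceil+1$ cells obtained by repeated halving. Apply this to $u_0,\dots,u_L$ in turn, as in a range tree [25]. The observations in $O$ are then split into at most $\Xi$ sets, each of which is a leaf for some choice of $(h_0,\dots,h_L)$.

One such set $Q$ carries at least a fraction $1/\Xi$ of the imbalance, and $|Q|\le\Lambda^CN\pi$. The depths are independent of the data, so each useful tree independently draws the required depths with probability at least $1/\Xi$. With probability tending to one, some useful tree does so.

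Since $\sum_{i\in Q}s_i'=n_Q(\tau')-\tau'|Q|/N'$, (17) then gives $N\|p\|\le\Xi\sqrt{N\pi}\,(1+T)$. This implies (16). ∎

### A.7 Proof of Theorem 2 and Remark 2

The constants in (12) and (16) do not depend on $N$ or $J$. We choose $C_0$ large compared with them.

(a) Combine (12) and (16) with $N=n$. An extra factor $\Lambda\to\infty$ absorbs the $O_P(1)$ term.

(b) For large $n$ we have $N\le n^2$. If $M^\circ\to\infty$ in probability, (12) forces $\Xi\sqrt n\,\Delta_N\ge1$ for all large $n$. By (16), with probability tending to one,
$$1+T\ge\sqrt{N/n}\,/\,\Xi\ge\Lambda .$$
The critical value is $O(\sqrt{\log n})$, so the test rejects.

(c) The permutation variances follow from [3, Theorem 1]. With $c^{(2)}\ge0$ the number of edges whose reverse is also an edge, the variance of $R_w(t)$ is
$$\frac{t(t-1)(n-t)(n-t-1)}{n(n-1)(n-2)(n-3)}\left\{nk+c^{(2)}-\frac{\sum_i(D_i+k)^2}{n-2}+\frac{2n^2k^2}{(n-1)(n-2)}\right\}.$$
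If $\max_iD_i\le n/2$, then $\sum_i(D_i+k)^2\le n^2k/2+3nk^2$, so this variance is at least $n/C$ on the scanned range. The variance of $R_{\rm diff}(t)$ is
$$\frac{t(n-t)}{n(n-1)}\sum_i(D_i-k)^2 .$$
Under the stated conditions, the respective scans are therefore at most $O_P(1)\,M^\circ$. The proofs of (a) and (b) apply unchanged. ∎

For Remark 2, deleting observation $j$ changes $D$ by at most $2D_j+k$ in $|\cdot|_1$. It therefore changes $|D|$ by at most $C(D_j+k)\max_iD_i/|D|$. The Efron–Stein inequality gives $\mathsf{var}|D|\le C\,\mathsf E\max_iD_i^2=o(V)$, so $|D|^2/V\to1$ in probability. The claim follows from $\sum_i(D_i-k)^2=|D|^2-nk^2$. ∎
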